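# Unbiased Shapley Value Estimates Can Respect Desirability on Every Run

Claude

*Autonomous unpublished manuscript*

## Abstract

The *Shapley value* (SV) never pays a player less than another player whom it can always replace without loss. Sampled SV estimates break this desirability axiom, and even symmetry, which led Zhou et al. (2023) to relax the axioms to probably approximate ones. Forcing an estimate into the right order generally makes it biased. We ask: *can an SV estimate be correct on average and correctly ordered on every run?* We show that it can, at a lower-order cost. Any bounded unbiased estimator, averaged over $m$ runs, can be converted into an unbiased estimator that always satisfies weak desirability, symmetry, nullity and efficiency. The conversion keeps the leading term of the mean squared error, and its expected overhead is sublinear in $m$. For $n$ players and a black-box utility in $[0,1]$, root mean squared $\ell_2$ error $\epsilon$ then takes $O(n/\epsilon^2)+\mathrm{poly}(n,\log(1/\epsilon))/\epsilon$ evaluations in expectation. The main tool estimates coin biases without bias while preserving their nonnegativity and the linear relations among them.

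## 1 Introduction

In data valuation, a set $N$ of $n\ge2$ players (e.g., training examples) is valued through a utility $v:2^N\to[0,1]$ (e.g., test accuracy). In the form given by Owen (1972), the SV of player $i$ is
$$\phi_i=\mathbb E\,[v(S\cup\{i\})-v(S)],\tag{1}$$
where $p$ is uniform on $[0,1]$ and, given $p$, the set $S$ contains each other player independently with probability $p$. Each evaluation of $v$ may require training a model, so $\phi$ is estimated by sampling.

Zhou et al. (2023) observed that sampling destroys the axioms for which the SV was chosen. For example, duplicates receive different prices. They work with unbiased estimators, allow each axiom an error and a failure probability, and suggest biased estimators as a route to better fairness. However, unbiasedness is itself a fairness requirement: it says that nobody is underpaid in the long run. This raises our first question: *(i) must we choose between fairness in expectation and fairness of the payments actually made?*

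The main obstacle is that desirability is an inequality. Suppose $i$ is always at least as useful as $j$, and $\phi_i-\phi_j$ is tiny. The estimated gap must be nonnegative and have that tiny mean, so it must be close to zero on nearly every run. This is easy to arrange for one pair. But the gaps of all pairs must be differences of one payment vector, their sizes may span exponentially large ratios, and we are not told which pairs are comparable.

An estimator that meets all these constraints might be far noisier than those in use. So we also ask: *(ii) how much accuracy do the constraints cost?*

Our contributions are the following:

- We give an unbiased estimator that satisfies weak desirability, symmetry, nullity and efficiency on every run. Its mean squared error is asymptotically no worse than that of any chosen bounded unbiased estimator (Proposition 1, Corollary 1).
- We reduce the problem to estimating coin biases that obey linear relations, and solve it by *layered estimation*, one scale at a time (Proposition 2).
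- We extend the order guarantee to semivalues and to monotonicity across several utilities (Corollary 2). We also show that strict desirability needs an exponential budget (Proposition 3).

## 2 Preliminaries

**Fairness of SV.** Add a fictitious player $0$ with $v(S\cup\{0\})=v(S)$, and let $N_0=N\cup\{0\}$. Extend every $x\in\mathbb R^N$ by $x_0=0$. For $i,j\in N_0$, write $i\succeq j$ if
$$v(S\cup\{i\})\ge v(S\cup\{j\})\quad\text{for all }S\subseteq N\setminus\{i,j\}.$$
The vector $x=\phi$ satisfies:

- **F1. Desirability:** $i\succeq j$ implies $x_i\ge x_j$, for all $i,j\in N_0$.
- **F2. Efficiency:** $\sum_i x_i=\tau$, where $\tau:=v(N)-v(\emptyset)$.

F1 contains symmetry ($i\succeq j\succeq i$), nullity ($i\succeq0\succeq i$) and nonnegative payments for monotone utilities ($i\succeq0$).

**Sampling-based estimations.** The *budget* of an estimator is its number of evaluations of $v$. Permutation sampling (Castro et al. 2009) is unbiased and always satisfies nullity and efficiency, but not symmetry. The best general rate we know of is $O(n\epsilon^{-2}\log(1/\delta))$ evaluations for $\ell_2$ error $\epsilon$ with probability $1-\delta$ (Li, Yu and Low 2026). That guarantee concerns accuracy only.

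The closest result to ours is that of Ushioda, Tanaka and Matsui (2021, Theorem 4), whose estimator is unbiased and correctly ordered on every run. It is specific to weighted majority games, where $\succeq$ is a complete order and the weights sort the players in advance.

**Unbiased estimation under constraints.** Nonnegativity and unbiasedness can be incompatible (Jacob and Thiery 2015). With coin flips as input, such questions belong to the theory of Bernoulli factories (Keane and O'Brien 1994). Niazadeh, Paes Leme and Schneider (2021) use coins with biases $u\in(0,1)^k$ to sample, with mean $u$, a vertex of a given affine section of the cube containing $u$. We need a polynomial cost even when biases are zero or arbitrarily small.

We borrow the random choice of a level from McLeish (2011) and Rhee and Glynn (2015). Circuit imbalance, lifting maps and the layering of coordinates by size come from linear programming (Vavasis and Ye 1996; Ekbatani, Natura and Végh 2022).

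## 3 Exact Fairness for Unbiased Shapley Value Estimates

### 3.1 The Fairness Guarantee

**Definition 1 (Exact Shapley Fairness).** An estimator is *exactly fair* if, for every $v$, its output satisfies F1 and F2 on every run.

Let $Y$ be any estimator with $\mathbb EY=\phi$ and $\|Y-\phi\|_\infty\le B$ for a known $B\ge1$. Write $\mathbb V[Y]=\mathbb E\|Y-\phi\|_2^2$, which depends on $v$.

**Proposition 1.** For every $m\ge1$ and $\gamma\in(0,1]$ there is an exactly fair estimator $\varphi$ such that, for every $v$,
$$\mathbb E\varphi=\phi,\qquad \mathbb E\|\varphi-\phi\|_2^2\le\frac{\mathbb V[Y]+\gamma}{m}.$$
It uses $m$ runs of $Y$ and, in expectation, at most
$$\mathrm{poly}\big(n,\log(mB/\gamma)\big)\cdot B\sqrt m/\gamma$$
further evaluations.

All proofs are in Appendix B. Plain averaging of the $m$ runs has error $\mathbb V[Y]/m$. With $\gamma=m^{-1/4}$, exact fairness adds $o(1/m)$ to this error and $o(m)$ to the budget. Applying the proposition to a fast base estimator gives the following.

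**Corollary 1.** For $\epsilon\in(0,1)$, there is an unbiased, exactly fair estimator with $\mathbb E\|\varphi-\phi\|_2^2\le\epsilon^2$ and expected budget $O(n/\epsilon^2)+\mathrm{poly}(n,\log(1/\epsilon))/\epsilon$.

### 3.2 Fairness via Witness Coins

Draw $S\subseteq N\setminus\{i,j\}$ as in (1), and put $\Delta_{ij}=v(S\cup\{i\})-v(S\cup\{j\})$. Then
$$\mathbb E\Delta_{ij}=\phi_i-\phi_j.\tag{2}$$
For $j=0$ this is (1). For $i,j\in N$, split (1) according to whether the other player is present. The two cases contribute $p\Delta_{ij}$ and $(1-p)\Delta_{ij}$ to the difference.

**Definition 2 (Witness Coin).** To flip coin $(i,j)$, sample $\Delta_{ij}$ and report heads with probability $\max(\Delta_{ij},0)$. Denote its bias by $u_{ij}$.

A flip costs two evaluations. A head refutes $j\succeq i$, and therefore permits paying $i$ more than $j$.

Append a coordinate $u_*=\tau$. By (2), $u$ lies in the following subspace of $\mathbb R^k$, where $k=n(n+1)+1$:
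$$L=\Big\{z:\ \exists x\in\mathbb R^N\text{ with } z_{ij}-z_{ji}=x_i-x_j\ \ \forall i\ne j\in N_0,\ \ z_*=\textstyle\sum_ix_i\Big\}.\tag{3}$$
We call $x$ the *potential* of $z$. It is a linear function of $z$, and the potential of $u$ is $\phi$. If $z\in L$ is nonnegative and vanishes wherever $u$ does, then its potential satisfies F1. So we want an unbiased estimate of $u$ that is both nonnegative and in $L$.

A *circuit* of a subspace is a nonzero vector in it with inclusion-minimal support. The *circuit imbalance* is the largest ratio between the absolute values of two nonzero entries of a circuit.

**Lemma 1.** The subspace (3) has circuit imbalance at most $n$.

## 4 Fairness via Layered Estimation

The estimator has two components. The first handles the order constraints. The second recovers the accuracy of $Y$ and removes all remaining chance of unfairness. Appendix A has the pseudo-code.

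### 4.1 Peeling the Biases Scale by Scale

Algorithm 1 writes $u$ as a sum of nonnegative layers in $L$, at geometrically decreasing scales $\theta_t$. Layer $t$ is estimated only from coins of bias at most about $\theta_t$. About $1/\theta_t$ flips therefore estimate it to within a fraction of its own size, and the estimate stays nonnegative. Selecting a small layer with probability proportional to $\theta_t$ makes the expected cost about the same at every scale.

A small layer may also have to move the large coordinates in order to stay in $L$. For this reason each layer leaves a reserve on every coordinate it touches.

The method applies to any subspace $L\subseteq\mathbb R^k$ with circuit imbalance at most $\kappa$. Put $K=k\kappa$. Let $u\in L\cap[0,1]^k$ be unknown, apart from one known coordinate $u_*\in\{0,1\}$. Fix $h\in(0,1/64]$, $\beta\in(0,1/4]$ and $\lambda\ge2$. A *batch* of size $M$ flips every coin $M$ times and returns the frequencies $y$. It is *typical* if
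$$|y_\ell-u_\ell|\le\sqrt{\lambda u_\ell/M}+\lambda/M\quad\text{for all }\ell.\tag{4}$$

**Proposition 2.** Algorithm 1 has $2T$ batches of predetermined sizes, where $T=O(\log\frac1{\beta h})$. It reads $O(kK^8T^2\lambda/h)$ of their flips in expectation, and it looks up $u$ exactly with probability $\beta$. Its output $X\in L$ satisfies:

- **(a)** $\mathbb EX=u$, and always $\|X\|_\infty=O(K^2T/\beta)$.
- **(b)** If no head of coin $\ell$ is read, then $X_\ell=u_\ell/\beta$ when $u$ is looked up, and $X_\ell=0$ otherwise.
- **(c)** If all batches are typical, then $X\ge0$, $X_*=u_*$, and $|X_\ell-u_\ell|\le9\sqrt{hu_\ell}+h$ for all $\ell$.

For the SV, a lookup costs $2^n$ evaluations, so we take $\beta=2^{-n}$.

### 4.2 Projection and Certification

By (c), layered estimation is most accurate on pairs of nearly interchangeable players. These are the pairs whose order the base estimator cannot be trusted to respect. Algorithm 2 takes their gaps from Algorithm 1, and takes the remaining directions from the base estimator by orthogonal projection.

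Call the resulting vector $x$ *certified* if it satisfies F2 and, whenever $x_i>x_j$, the evaluations already made refute $j\succeq i$. A certified vector satisfies F1 and F2.

Certification fails with exponentially small probability. In that case, and also on an independent event of probability $\beta$, the algorithm evaluates the whole utility. It then outputs the conditional mean of $x$ given that this fallback occurs, which preserves unbiasedness. The independent event mixes enough of $\phi$ into the conditional mean to make it fair.

## 5 Extensions and Limits

Apart from efficiency, the argument uses only (2).

**Corollary 2.** Let $\phi\in\mathbb R^d$ be unknown and $\phi_0=0$. Suppose that for all distinct $i,j\in\{0,\dots,d\}$, a variable $\Delta_{ij}=-\Delta_{ji}\in[-1,1]$ with mean $\phi_i-\phi_j$ can be sampled at unit cost. Suppose also that the laws of these variables and of $Y$ can be determined at cost $R\ge1$. Then Proposition 1 holds with the factor $\mathrm{poly}(d,\log(RmB/\gamma))$, and with exact fairness replaced by this guarantee: on every run, $\varphi_i\ge\varphi_j$ whenever $\Delta_{ij}\ge0$ almost surely.

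**Semivalues.** Identity (2) holds for any law of $p$. This gives F1 for Banzhaf and Beta Shapley values.

**Several utilities.** Given $v_1,\dots,v_r$, use one index $(a,i)$ for each utility and player, with target $\phi_i(v_a)/2$. Draw $S$ as in (1), and let $S'$ be $S$ with $j$, if present, replaced by $i$. Compare $(a,i)$ with $(b,j)$ through
$$\tfrac12\big[v_a(S\cup\{i\})-v_a(S)\big]-\tfrac12\big[v_b(S'\cup\{j\})-v_b(S')\big],$$
and compare it with $0$ through the first term. The joint estimate is unbiased and satisfies F1 for each utility. It also satisfies the monotonicity axiom of Young (1985) across them: a player whose marginal contributions all weakly increase is never paid less.

The next proposition explains why F1 is a weak inequality, and why a coin-based method needs a random budget.

**Proposition 3.**

- **(a)** Suppose an estimator has $\Pr[\varphi_i>\varphi_j]\ge2/3$ whenever $i\succeq j$ and $j\not\succeq i$. Then its expected budget is at least $2^n/24$ on some utility.
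- **(b)** Let $L=\{z\in\mathbb R^4:z_1+z_2=z_3+z_4\}$. No procedure using only a bounded number of flips gives an unbiased, nonnegative, $L$-valued estimate of every $u\in L\cap[0,1]^4$.

## 6 Discussion and Conclusion

Weak desirability, symmetry, nullity and efficiency can all hold on every run of an unbiased SV estimator, with no loss in the leading term of the error.

The result concerns the number of evaluations, and we report no experiments. The polynomial in the overhead is unoptimised and far too large for practice. We also do not bound the arithmetic in the fallback, which occurs with probability $O(2^{-n})$. Our budget bound holds in expectation. Proposition 3(b) rules out a general coin-based method with a fixed budget, but an estimator that chooses its coalitions adaptively might achieve F1 without bias on a fixed polynomial budget. We leave this open.

## References

- Castro, J.; Gómez, D.; Tejada, J. 2009. Polynomial calculation of the Shapley value based on sampling. *Comput. Oper. Res.* 36.
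- Ekbatani, F.; Natura, B.; Végh, L. 2022. Circuit imbalance measures and linear programming. *Surveys in Combinatorics 2022*.
- Jacob, P.; Thiery, A. 2015. On nonnegative unbiased estimators. *Ann. Statist.* 43.
- Keane, M.; O'Brien, G. 1994. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4.
- Li, W.; Yu, Y. 2024. One sample fits all: Approximating all probabilistic values simultaneously and efficiently. *NeurIPS*.
- Li, W.; Yu, Y.; Low, B. K. H. 2026. Adalina: Adaptive linear approximation for the Shapley value and beyond. arXiv:2604.08438.
- McLeish, D. 2011. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods Appl.* 17.
- Niazadeh, R.; Paes Leme, R.; Schneider, J. 2021. Combinatorial Bernoulli factories: Matchings, flows, and other polytopes. *STOC*.
- Owen, G. 1972. Multilinear extensions of games. *Management Sci.* 18.
- Rhee, C.-H.; Glynn, P. 2015. Unbiased estimation with square root convergence for SDE models. *Oper. Res.* 63.
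- Rockafellar, R. T. 1969. The elementary vectors of a subspace of $R^N$. In *Combinatorial Mathematics and Its Applications*.
- Ushioda, Y.; Tanaka, M.; Matsui, T. 2021. Monte Carlo methods for calculating Shapley-Shubik power index in weighted majority games. arXiv:2101.02841.
- Vavasis, S.; Ye, Y. 1996. A primal-dual interior point method whose running time depends only on the constraint matrix. *Math. Program.* 74.
- Young, H. P. 1985. Monotonic solutions of cooperative games. *Int. J. Game Theory* 14.
- Zhou, Z.; Xu, X.; Sim, R. H. L.; Foo, C. S.; Low, K. H. 2023. Probably approximate Shapley fairness with applications in machine learning. *AAAI*. arXiv:2212.00630.

## Appendix A: Algorithm Pseudo-code

Unmarked norms are sup norms, and vector inequalities are coordinatewise. We use two facts about a subspace $L\subseteq\mathbb R^k$ of circuit imbalance at most $\kappa$. First, every nonnegative vector of $L$ is a sum of at most $k$ nonnegative circuits (Rockafellar 1969). The second is a standard lifting property, proved in B.1.

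**Lemma 2.** For every set $A$ of coordinates there is a linear map $\Lambda_A:\mathbb R^k\to L$ such that $\|\Lambda_Ay\|\le K\max_{\ell\notin A}|y_\ell|$ for all $y$, and $\Lambda_Ay=y$ off $A$ for all $y\in L$.

In particular, $\Lambda_Ay$ depends only on the coordinates of $y$ off $A$.

### Algorithm 1 (Layered estimation)

Let $\theta_t=(8K)^{-t}$ and $\mu_t=\min(\theta_t,h)$. Let $T$ be the least integer with $6K\theta_T\le\beta h$. Level $t\in\{1,\dots,T\}$ has a *pilot* batch $y_t$ and a *main* batch $y_t'$, each of size $M_t=\lceil10^4K^6\lambda/\mu_t\rceil$. All batches are independent, and each is read only if needed.

Start from $A_0=\emptyset$ and $s_0=0$. Throughout, write $\Lambda_t=\Lambda_{A_t}$ and
$$r_t(y)=s_t+\Lambda_t(y-s_t).$$
Level $t$ is defined from level $t-1$ by steps 1–4.

1. Let $z_t$ be a point of $L\cap[0,1]^k$ nearest to $r_{t-1}(y_t)$.
2. Write $z_t=\sum_c\alpha_cc$ with $\alpha_c>0$, using at most $k$ nonnegative circuits, each scaled to have smallest nonzero entry $1$. Put
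$$g_t=\sum_{c:\ \alpha_c\ge2\theta_t}(\alpha_c-\theta_t)\,c.$$
3. If some coin in $\operatorname{supp}g_t\setminus A_{t-1}$ has no head in $y_t$, reset $g_t=0$.
4. Put $s_t=z_t-g_t$ and $A_t=A_{t-1}\cup\operatorname{supp}g_t$, and define
$$G_t(y)=(I-\Lambda_t)\big(r_{t-1}(y)-s_t\big).$$

Call level $t$ *shallow* if $\theta_t\ge h/(100K^2)$, and set $p_t=1$. Otherwise call it *deep*, and set $p_t=50K^2\theta_t/h$. Level $1$ is shallow. The probabilities $p_t$ of the deep levels sum to at most $4/7$.

5. Set $X=\sum_{t\text{ shallow}}G_t(y_t')$.
6. Independently of the batches, add at most one more term to $X$. For each deep $t$, add $G_t(y'_t)/p_t$ with probability $p_t$. With probability $\beta$, look up $u$ and add $r_T(u)/\beta$.
7. If $u_*=1$ and $g_{1,*}\ge1/2$, replace $X$ by $X-(X_*-1)\,g_1/g_{1,*}$. Return $X$.

### Algorithm 2 (Exactly fair estimation)

Assume $\tau\ge0$. Otherwise work with $1-v$ and $-Y$, and negate the output. For a large absolute constant $C$, set
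$$\beta=2^{-n},\qquad\lambda=C\big(n+\log(mB/\gamma)\big),\qquad\omega=B\sqrt{n\lambda/m},\qquad h=\frac{\gamma}{10^7n^4m\,\omega}.$$

1. Define three utilities with values in $[0,1]$:
$$v^1=\min(v,v(\emptyset)),\qquad v^2=\max(v,v(N)),\qquad v^3=\min\Big(1,\max\Big(0,\frac{v-v(\emptyset)}{\tau}\Big)\Big).$$
Give them weights $w_1=w_2=1$ and $w_3=\tau$. Omit $v^3$ if $\tau=0$.
2. Run Algorithm 1 on the witness coins of each $v^q$, with $L$ from (3) and $\kappa=n$. The known coordinates $u^q_*$ are $0$, $0$ and $1$. Call the outputs $X^q$, and let $x'$ be the potential of $\sum_qw_qX^q$.
3. Draw a batch $y$ of size $\lceil\lambda/\omega\rceil$ from the witness coins of $v$. Call $i,j\in N_0$ *close* if $\max(y_{ij},y_{ji})\le20\omega$. Let $\Pi$ be the orthogonal projection onto
$$V=\Big\{a\in\mathbb R^N:\ \textstyle\sum_ia_i=0,\ \ a_i=a_j\text{ for all close pairs}\Big\}.$$
4. Let $\bar Y$ be the mean of $m$ independent runs of $Y$. Put $x=x'+\Pi(\bar Y-x')$.
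5. Toss an independent coin of bias $\beta$. Let $F$ be the event that it lands heads or that $x$ is not certified. Off $F$, return $\varphi=x$. On $F$, evaluate all of $v$ and return $\varphi=\mathbb E[x\mid F]$, which is determined by $v$.

## Appendix B: Proofs and Derivations

### B.1 Proofs of Lemmas 1 and 2

*Lemma 1.* Let $z$ be a circuit with potential $x$. Every vector of $L$ supported inside $\operatorname{supp}z$ is a multiple of $z$. If $z_{ij}$ and $z_{ji}$ are both nonzero for some pair, then $z$ is a multiple of $\mathbf e_{ij}+\mathbf e_{ji}\in L$, and the ratio is $1$.

Otherwise $x\ne0$. Each pair with $x_i\neq x_j$ carries exactly one nonzero entry, of absolute value $|x_i-x_j|$, and the other pairs carry none. Consider any $\tilde x$ that is constant on the level sets of $x$ in $N_0$, has $\tilde x_0=0$, and sums to zero if $z_*=0$. It is the potential of a vector of $L$ supported inside $\operatorname{supp}z$, so it is a multiple of $x$. Counting dimensions leaves two cases, up to scale.

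- If $z_*\ne0$, there are two level sets and $x=\mathbf 1_P$. The nonzero entries of $z$ have absolute values $1$ and $|P|$.
- If $z_*=0$, there are three level sets and $x=|Q|\mathbf 1_P-|P|\mathbf 1_Q$ for disjoint nonempty $P,Q\subseteq N$. The absolute values are $|P|$, $|Q|$ and $|P|+|Q|$.

All ratios are at most $n$. ∎

*Lemma 2.* View the coordinates as linear functionals on $L$. Choose a maximal independent set $J$ of coordinates off $A$, and extend it to a basis $J'$ consisting of coordinates. Let $(c_b)_{b\in J'}$ be the dual basis of $L$.

A vector of $L$ supported inside $\operatorname{supp}c_b$ vanishes on $J'\setminus\{b\}$, so it is a multiple of $c_b$. Hence $c_b$ is a circuit. It has an entry equal to $1$, so $\|c_b\|\le\kappa$.

Put $\Lambda_Ay=\sum_{b\in J}y_bc_b$. The norm bound is immediate. For $y\in L$, the vectors $y$ and $\Lambda_Ay$ agree on $J$. By maximality of $J$, they agree off $A$. ∎

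### B.2 Proof of Proposition 2

Write $r_t=r_t(u)$. By Lemma 2, $r_t\in L$ and $r_t=u$ off $A_t$. In particular, $r_0=u$.

**Parts (a) and (b).** Since $A_{t-1}\subseteq A_t$, we have $r_{t-1}=u$ off $A_t$. Hence $\Lambda_t(r_{t-1}-s_t)=\Lambda_t(u-s_t)=r_t-s_t$, which gives
$$G_t(u)=r_{t-1}-r_t.\tag{5}$$
Condition on all pilot batches. The maps $G_t$ are then fixed and affine, so after step 6,
$$\mathbb E[X\mid\text{pilots}]=\sum_{t=1}^T(r_{t-1}-r_t)+r_T=u.$$
The correction in step 7 has conditional mean zero. Thus $\mathbb EX=u$.

On every run $s_t,g_t\in[0,1]^k$. So $\|G_t(y_t')\|\le(1+K)^2$ and $\|r_T\|\le1+K$. Minimality of $T$ gives
$$\theta_T>\beta h/(48K^2),\tag{6}$$
so every $p_t\ge\beta$. The norm bound in (a) follows.

By Lemma 2, $G_t(y)$ vanishes off $A_t$ for every $y$. Also $g_1$ vanishes off $A_1$, and $r_T=u$ off $A_T$. By step 3, each coin in $A_t$ has shown a head in one of the first $t$ pilots. This proves (b).

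**Cost.** Using level $t$ requires at most $2kTM_t$ flips, and $p_tM_t=O(K^8\lambda/h)$ for every $t$. The lookup term requires all the pilots and has probability $\beta\le p_T$. Summing over the terms gives the stated bound.

**Part (c): the layers are nonnegative.** Assume that all batches are typical. We prove by induction that
$$0\le r_t\le u,\qquad\|r_t\|\le3K\theta_t,\qquad r_t\ge\theta_t/2\ \text{ on }A_t.\tag{7}$$
This holds for $t=0$. Assume it for $t-1$.

Off $A_{t-1}$ we have $u_\ell\le3K\theta_{t-1}=24K^2\theta_t$. By (4), both $y_t$ and $y_t'$ are within
$$e_t:=\frac{\sqrt{\theta_t\mu_t}}{16K^2}\le\frac{\theta_t}{16K^2}$$
of $u$ on these coordinates. So $r_{t-1}(y_t)$ and $r_{t-1}(y_t')$ are within $Ke_t$ of $r_{t-1}$. Since $r_{t-1}\in L\cap[0,1]^k$, step 1 gives
$$\|z_t-r_{t-1}\|\le2Ke_t.\tag{8}$$

The vector $g_t$ of step 2 satisfies
$$0\le z_t-g_t\le2K\theta_t,\qquad\min(g_t,\ z_t-g_t)\ge\theta_t\ \text{ on }\operatorname{supp}g_t.\tag{9}$$
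If $\ell\in\operatorname{supp}g_t\setminus A_{t-1}$, then $u_\ell=r_{t-1,\ell}\ge2\theta_t-2Ke_t>e_t$. So coin $\ell$ has a head in $y_t$, and step 3 changes nothing.

If $\ell\in A_{t-1}$, then $z_{t,\ell}\ge4K\theta_t-2Ke_t>2K\theta_t$, so $\ell\in\operatorname{supp}g_t$ by (9). Hence $A_t=\operatorname{supp}g_t$.

Off $A_t$ we have $u-s_t=r_{t-1}-z_t$. By (8), $\|r_t-s_t\|\le2K^2e_t\le\theta_t/8$. With (9), this gives the second and third claims of (7). It also gives $r_t\ge0$, because $r_t=u$ off $A_t$.

Since $\Lambda_tg_t=0$, we have $G_t(y)-g_t=(I-\Lambda_t)(r_{t-1}(y)-z_t)$. For $y\in\{u,y_t'\}$ this vector has norm at most $(1+K)\cdot3Ke_t\le\theta_t/2$, and it vanishes off $A_t$. By (9),
$$G_t(u)\ge g_t/2\ge0,\qquad G_t(y_t')\ge g_t/2\ge0.\tag{10}$$
Now (5) gives $r_t\le r_{t-1}\le u$, which completes the induction. After step 6 we therefore have $X\ge g_1/2\ge0$.

**Part (c): accuracy.** At every level,
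$$\|G_t(y_t')-G_t(u)\|\le(1+K)Ke_t\le\sqrt{\theta_t\mu_t}/8.\tag{11}$$
Level $t$ affects coordinate $\ell$ only if $\ell\in A_t$, and then $\theta_t\le2u_\ell$ by (7). Summing a geometric series, the shallow levels contribute error at most $\sqrt{hu_\ell}$.

Let $t_0$ be the last shallow level. The term added in step 6 estimates $r_{t_0}$. We have $0\le r_{t_0}\le h/2$ by (7), because either $t_0=T$ or level $t_0+1$ is deep. The added term also lies in $[0,h/2]^k$. For a deep level, this follows from $\|G_t(y_t')\|\le25K^2\theta_t$, which holds by (5), (7) and (11). For the lookup, it follows from $\|r_T\|\le\beta h/2$. So after step 6,
$$|X_\ell-u_\ell|\le\sqrt{hu_\ell}+h.$$

If $u_*=0$, then $X_*=0$ by (b). If $u_*=1$, then $g_{1,*}\ge1-2Ke_1-1/4\ge1/2$ by (8) and (9), so step 7 makes $X_*=1$. Before that step $|X_*-1|\le2\sqrt h$, so the step changes coordinate $\ell$ by at most $4\sqrt h\,g_{1,\ell}$. This is at most $g_{1,\ell}/2$, so $X$ stays nonnegative. It is also at most $8\sqrt{hu_\ell}$, because $g_1\le2G_1(u)\le2u$. ∎

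### B.3 Proof of Proposition 1

**The raw estimate is unbiased.** We have $v=\sum_qw_qv^q-v(N)$, and each $v^q$ is a nondecreasing function of $v$. Hence a head of coin $(i,j)$ for any $v^q$ refutes $j\succeq i$ for $v$, and
$$u_{ij}=\sum_qw_qu^q_{ij}.\tag{12}$$
By Proposition 2(a), $\mathbb Ex'=\phi$. Since $\Pi$ is independent of $(x',\bar Y)$, also $\mathbb Ex=\phi$.

**Atypical runs are rare, even given a head.** Let $W$ be the total number of flips in all batches, read or not. Let $D\ge1$ be a deterministic bound on all $\|X^q\|$, on all $|x_i-x_j|$, and on $\|x-\phi\|_2$. By (6) and Proposition 2(a), we can take
$$D,\ W\le(2^nmB\lambda/\gamma)^{O(1)}.$$

Let $\mathcal B$ be the event that some batch is atypical or that $\|\bar Y-\phi\|_2>\omega$. Hoeffding's inequality bounds the probability of the latter by $2ne^{-\lambda/2}$. By Bernstein's inequality, a binomial count with mean $\nu$ deviates by more than $\sqrt{\lambda\nu}+\lambda/2$ with probability at most $2e^{-\lambda/4}$. Forcing one flip to be heads changes one count by at most $1\le\lambda/2$. So, with $\eta=4We^{-\lambda/4}$,
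$$\Pr[\mathcal B]\le\eta,\qquad\Pr[\mathcal B\text{ and a given flip is heads}]\le\eta\cdot\Pr[\text{that flip is heads}].\tag{13}$$
For $C$ large enough,
$$2DW\eta\le\beta,\qquad D^2\eta\le\gamma/(2m).\tag{14}$$

**Off $\mathcal B$, the raw estimate is accurate.** The batch of step 3 satisfies $|y_{ij}-u_{ij}|\le(u_{ij}+3\omega)/2$, so
$$(2y_{ij}-3\omega)/3\le u_{ij}\le2y_{ij}+3\omega.\tag{15}$$
A close pair therefore has $u_{ij},u_{ji}\le43\omega$.

Put $f=x'-\phi$. Proposition 2(c) gives $\sum_if_i=0$. Together with (12), $w_q\le1$ and $h\le\omega$, it also gives
$$|f_i-f_j|\le54\sqrt{43h\omega}+6h\le\zeta:=400\sqrt{h\omega}$$
for every close pair.

Consider the graph of close pairs on $N_0$. Choose a representative in each component, taking $0$ in its own component. Replace each $f_i$ by the value at its representative. This moves each coordinate by at most $n\zeta$.

If there is only one component, the new vector is $0\in V$. Otherwise, shift a component not containing $0$ by a constant so that the sum becomes zero. This moves the vector by at most $n^2\zeta$ in $\ell_2$ and puts it in $V$. In both cases $\|(I-\Pi)f\|_2\le2n^2\zeta$.

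Since $x-\phi=\Pi(\bar Y-\phi)+(I-\Pi)f$, the choice of $h$ gives
$$\|x-\phi\|_2^2\le\|\bar Y-\phi\|_2^2+\frac{\gamma}{2m}\le(2\omega)^2\quad\text{off }\mathcal B.\tag{16}$$
With (14), we obtain
$$\mathbb E\|x-\phi\|_2^2\le(\mathbb V[Y]+\gamma)/m.\tag{17}$$

**Off $\mathcal B$, the raw estimate is certified.** It satisfies F2, because $x'$ does and vectors in $V$ sum to zero. Suppose $x_i>x_j$.

If the pair is close, then
$$x_i-x_j=x_i'-x_j'=\sum_qw_q(X^q_{ij}-X^q_{ji}).\tag{18}$$
Every $X^q$ is nonnegative, so some $X^q_{ij}>0$. By Proposition 2(b), either a head of that coin was read, or the whole utility was evaluated and $u^q_{ij}>0$. In both cases $j\succeq i$ has been refuted.

If the pair is not close, we claim that $y_{ij}>0$, which is again a refutation. Otherwise $y_{ji}>20\omega$, and (15) gives $\phi_j-\phi_i=u_{ji}-u_{ij}>9\omega$. By (16) this forces $x_j>x_i$, a contradiction.

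**Violations are small relative to the true gap.** Fix $i\succeq j$. Coin $(j,i)$ has bias zero for $v$ and for every $v^q$. So $X^q_{ji}=0$ and $\phi_i-\phi_j=u_{ij}$.

Let $H_0$ be the event that coin $(i,j)$ has a head in step 3. Let $H_q$ be the event that it has a head in some batch of $v^q$.

A violation $x_j>x_i$ can occur only on $\mathcal B$. Off $H_0$ the pair is close, so (18) applies. Off $H_q$ we have $X^q_{ij}\ge0$ by Proposition 2(b). Hence
$$\max(x_j-x_i,0)\le D\,\mathbf 1_{\mathcal B}\Big(\mathbf 1_{H_0}+\sum_qw_q\mathbf 1_{H_q}\Big).$$
Take a union bound over flips, and apply (13), (12) and (14):
$$\mathbb E\max(x_j-x_i,0)\le2DW\eta\,u_{ij}\le\beta(\phi_i-\phi_j).\tag{19}$$
This holds however small the gap is, including when it is zero.

**The output.** Off $F$ the output is certified, so it satisfies F1 and F2.

On $F$ it satisfies F2, because $\sum_ix_i-\tau$ has mean zero and vanishes off $F$. For F1, let $U$ be the event that $x$ is not certified. If $i\succeq j$, then by (19),
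$$\mathbb E[(x_i-x_j)\mathbf 1_F]=\beta(\phi_i-\phi_j)+(1-\beta)\,\mathbb E[(x_i-x_j)\mathbf 1_U]\ge0.$$
So $\varphi$ is exactly fair.

Replacing $x$ by its conditional mean on $F$ preserves its expectation. By Jensen's inequality, it does not increase the mean squared error in (17).

Finally, $\Pr[F]\le2\beta$, and a lookup occurs with probability at most $3\beta$. Evaluating the whole utility therefore costs $O(1)$ in expectation. Since $k=O(n^2)$, $K=O(n^3)$ and $T=O(\lambda)$, the flips cost $O(n^{31}\lambda^4B\sqrt m/\gamma)$ evaluations in expectation. ∎

### B.4 Proofs of Corollaries 1 and 2

*Corollary 1.* We use a known size distribution (Li and Yu 2024). Draw $s\in\{1,\dots,n-1\}$ with probability $q_s\propto1/\sqrt{s(n-s)}$, and then a uniform $S$ of size $s$. Put
$$Y=\frac\tau n\mathbf 1+\frac{n}{q_s\,s(n-s)}\Big(v(S)-\frac12\Big)\Big(\mathbf 1_S-\frac sn\mathbf 1\Big).$$
Then
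$$\mathbb EY_i=\frac\tau n+\frac1n\sum_{s=1}^{n-1}\Big(\mathbb E[v(S)\mid i\in S,|S|=s]-\mathbb E[v(S)\mid i\notin S,|S|=s]\Big),$$
which is (1) grouped by coalition size.

Since $\sum_s1/\sqrt{s(n-s)}\le\pi$, the random term of $Y$ has $\ell_2$ norm at most $\pi\sqrt n/2$. So $\mathbb V[Y]\le\pi^2n/4$, and $B=\pi\sqrt n$ is valid. Once $\tau$ is known, each run costs one evaluation. Apply Proposition 1 with $\gamma=1$ and $m=\lceil(\pi^2n/4+1)/\epsilon^2\rceil$. ∎

*Corollary 2.* Define the coins from $\Delta_{ij}$ as before. In (3), replace $z_*=\sum_ix_i$ by $z_*=0$. The proof of Lemma 1, with no condition on sums, shows that a circuit with nonzero potential has two level sets. So $\kappa=1$.

In Algorithm 2, replace $n$ by $d$, set $\beta=1/(4R)$, and set $\lambda=C(d+\log(RmB/\gamma))$. Omit the splitting and run Algorithm 1 once. Drop the zero-sum condition from $V$, and drop F2 from certification. A refutation of $j\succeq i$ is now a positive sample of $\Delta_{ij}$, or a lookup showing $u_{ij}>0$. The proof in B.3 applies with a single weight $w_1=1$ and with its statements about sums deleted. ∎

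### B.5 Proof of Proposition 3

*(a)* Let $q$ be the expected budget on the zero utility. On this utility, after possibly exchanging players $1$ and $2$, we have $\Pr[\varphi_1\le\varphi_2]\ge1/2$. Among the $2^{n-2}$ coalitions containing $1$ but not $2$, some coalition $S$ is evaluated with probability at most $q/2^{n-2}$.

Let $v$ be the indicator of $S$. Then $1\succeq2$ and $2\not\succeq1$. With the same random seed, the runs on $v$ and on the zero utility agree unless $S$ is evaluated. Hence $1/2-q/2^{n-2}\le1/3$, so $q\ge2^n/24$.

*(b)* A nonnegative unbiased estimate vanishes almost surely wherever the bias is zero. Take $u=p(\mathbf e_1+\mathbf e_3)$ with $0<p<1$.

Given the internal randomness, any transcript with at most one head also has positive probability under $p(\mathbf e_1+\mathbf e_4)$ or under $p(\mathbf e_2+\mathbf e_3)$. On such a transcript the output is almost surely supported on a single coordinate. Since the output lies in $L$, it is zero.

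With at most $M$ flips, unbiasedness therefore gives
$$p=\mathbb EX_1=\sum_{a\ge2,\ b\ge0,\ a+b\le M}c_{ab}\,p^a(1-p)^b,$$
where $a$ and $b$ count the heads and tails of coins $1$ and $3$. The coefficients $c_{ab}$ are nonnegative, finite and independent of $p$. The right side is $O(p^2)$ as $p\to0$, a contradiction. ∎
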